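# Strong Convergence and Optimal Complexity of a Hybrid Relaxed-Extragradient Method for Cohypomonotone Variational Inequalities and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a common fixed point of $N$ nonexpansive mappings that also solves the variational inequality for a $k$-Lipschitz mapping $A$ on a closed convex subset $C$ of a Hilbert space, assuming that such a point exists. Ceng, Kien and Wong proved that an implicit hybrid method converges strongly to the nearest such point when $A$ is monotone. We obtain the same conclusion, by an explicit method, whenever $A+N_C$ is $\rho$-cohypomonotone with $\rho k<1$. A variant that retains all its half-spaces converges strongly to a common solution if just one common solution satisfies the $\rho$-weak Minty inequality. When all $N$ mappings are inspected at each outer step, both variants reach residual $\varepsilon$ after $O\big(1+R^2/((1-\rho k)\varepsilon^2)\big)$ evaluations of $A$, where $R$ is the initial distance to the weak Minty common solutions. In infinite dimensions this count is optimal for deterministic methods up to an absolute factor, already for an affine cohypomonotone $A$ and one known orthogonal projection. The convergence theorem fails at $\rho k=1$.

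**Key words.** Variational inequality, nonexpansive mapping, hybrid method, extragradient method, cohypomonotone mapping, weak Minty condition, strong convergence, oracle complexity.

**AMS subject classifications.** 47H09, 47J20, 47J25, 90C60

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_C$. The mapping $A:C\to H$ is $k$-Lipschitz, $k>0$. The mappings $S_1,\dots,S_N:C\to C$ are nonexpansive, with fixed point sets $F(S_i)$. We write

$$VI(C,A)=\{u\in C:\langle Au,v-u\rangle\ge0\ \ \forall v\in C\},\qquad \Omega=\bigcap_{i=1}^N F(S_i)\cap VI(C,A).$$

Our problem is to find the point of $\Omega$ nearest to a given point $x$.

For monotone $A$ and $N=1$, Nadezhkina and Takahashi [17] solved it by joining Korpelevich's extragradient step [13] to the hybrid projection step of Haugazeau [11]; see also [2,18,23]. Their theorem was extended as follows.

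**Theorem 1.1** (Ceng, Kien and Wong [6, Theorem 3.1]). Suppose that $A$ is monotone and $\Omega\ne\emptyset$. Take $\mu_n\in(0,1]$ with $\mu_n\to1$, $\lambda_n\in[a,b]\subset(0,1/k)$ and $\alpha_n\in[0,c]\subset[0,1)$. Starting from $x_0=x\in C$, let

$$\begin{cases}
y_n=P_C(x_n-\lambda_n\mu_nAx_n-\lambda_n(1-\mu_n)Ay_n),\\
t_n=P_C(x_n-\lambda_nAy_n-\lambda_n(1-\mu_n)At_n),\\
z_n=\alpha_nx_n+(1-\alpha_n)S_{n\bmod N}\,t_n,\\
C_n=\{z\in C:\|z_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in C:\langle x_n-z,x-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x.
\end{cases}\tag{1.1}$$

Then $x_n$, $y_n$ and $z_n$ tend to $P_\Omega x$ in norm.

Later hybrid methods, such as those of [7,14], make the steps cheaper for monotone $A$. A separate line of work weakens monotonicity. For $\rho\ge0$, the operator $A+N_C$ is *$\rho$-cohypomonotone* [3,8] if

$$\langle v-v',y-y'\rangle\ge-\rho\|v-v'\|^2\qquad\text{for all }v\in Ay+N_Cy,\ v'\in Ay'+N_Cy'.\tag{1.2}$$

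A monotone $A$ satisfies (1.2) with $\rho=0$. The set of *$\rho$-weak Minty points* [9] is

$$Z=\{z\in H:\langle v,y-z\rangle\ge-\rho\|v\|^2\ \text{ for all }y\in C,\ v\in Ay+N_Cy\}.$$

Under (1.2), every element of $VI(C,A)$ lies in $Z$. Put

$$\delta=1-\rho k.$$

For a single cohypomonotone operator whose resolvents are available exactly, Kohlenbach [12] proved strong convergence of a Halpern-type proximal method. For explicit methods in Euclidean spaces, residual bounds under the assumption $Z\neq\emptyset$ were obtained for $\rho k<1/8$ in [9], for $\rho k<1/2$ in [4,20], and then for $\rho k<1$.

**Theorem 1.2** (Alacaoglu, Kim and Wright [1, Corollary 3.2 and Remark 2.3]). Let $A$ be $k$-Lipschitz on $\mathbb R^d$, let $z\in Z$, and let $\rho<\eta<1/k$. An inexact Krasnosel'skii–Mann iteration started at $x$ finds $y$ with $\operatorname{dist}(0,Ay+N_Cy)\le\varepsilon$ using, up to logarithmic factors,

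$$O\left(\frac{\|x-z\|^2}{\varepsilon^2(\eta-\rho)^2(1-\eta k)}\right)$$

evaluations of $A$ and $P_C$.

With the best $\eta$, this bound grows like $\delta^{-3}$. Pethick, Mavrothalassitis and Cevher [21] removed the logarithmic factor by means of a half-space correction. The recent preprint [25] shows that, without constraints, the optimistic gradient method also covers $\rho k<1$, with an update step of order $\delta^2/k$. These results concern one operator and do not select the nearest solution.

In this paper we replace the two implicit equations of (1.1) by a finite run of an explicit relaxed single-call extragradient iteration. The run stops when it has separated the current point from $Z$ by a margin that pays for the work done. We prove the following.

1. If $\Omega\ne\emptyset$ and (1.2) holds with $\rho k<1$, the iterates converge strongly to $P_\Omega x$. If only $\Omega\cap Z\neq\emptyset$ and $\rho k<1$, a variant that retains its half-spaces converges strongly to a point of $\Omega$ (Theorem 3.1).
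2. Let $R=\operatorname{dist}(x,\Omega\cap Z)$. When all $S_i$ are inspected at each outer step, all residuals are brought below $\varepsilon$ with $O(1+R^2/(\delta\varepsilon^2))$ evaluations of $A$ (Theorem 3.1). Even for the variational inequality alone, this lowers the factor $\delta^{-3}$ of Theorem 1.2 to $\delta^{-1}$ (Theorem 5.1).
3. In infinite dimensions and for $\varepsilon\le R/22$, every deterministic method for the common solution problem needs more than $R^2/(450\,\delta\varepsilon^2)$ evaluations of $A$ in the worst case, even under (1.2) (Theorem 4.1).
4. At $\rho k=1$ the nearest solution need not exist. In a nonseparable space, no deterministic method then converges to a solution for all such problems (Theorem 4.2).

The two iterations that we combine are known. The outer one is Haugazeau's, or the shrinking projection step of [24]. The inner one is an under-relaxed form of the optimistic, or forward-reflected-backward, iteration [4,5,15,22]. The new ingredients are the separation estimate of Lemma 3.1 and the example behind Theorem 4.1. The method needs $k$ and $\rho$ as inputs, and we have not tried to make the absolute constants small.

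## 2. Preliminaries

We use the following standard facts. If $K$ is nonempty, closed and convex, then $y=P_Ku$ if and only if $u-y\in N_Ky$, and

$$\|u-z\|^2\ge\|u-P_Ku\|^2+\|P_Ku-z\|^2\qquad(z\in K).\tag{2.1}$$

The operator $N_C$ is monotone. Each $F(S_i)$ is closed and convex. If $t_n\in C$, $t_n\rightharpoonup t$ and $t_n-S_it_n\to0$, then $t\in F(S_i)$; this is the demiclosedness principle [10].

In Sections 2 and 3 we assume $\rho k<1$ and fix

$$s=\frac\delta2,\qquad\lambda=\frac{1-s}{k},\qquad\kappa=\frac1{25000},\qquad\gamma=\kappa s,\qquad B=\lambda A,\qquad T=B+N_C.$$

Then $T=\lambda(A+N_C)$ and $T^{-1}0=VI(C,A)$. Since $B$ is $(1-s)$-Lipschitz, the operator $I+T$ is monotone:

$$\langle(y+w)-(y'+w'),y-y'\rangle\ge0\qquad(w\in Ty,\ w'\in Ty').\tag{2.2}$$

Since $\rho/\lambda=(1-2s)/(1-s)\le1-s$, we also have

$$\langle w,y+w-z\rangle\ge s\|w\|^2\qquad(w\in Ty,\ z\in Z).\tag{2.3}$$

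For $t\in C$ define the residuals

$$r(t)=\|t-P_C(t-\lambda At)\|,\qquad\operatorname{res}(t)=\max\Big\{r(t),\ \max_{1\le i\le N}\|t-S_it\|\Big\}.$$

The function $\operatorname{res}$ is continuous and vanishes exactly on $\Omega$. If $y=P_C(t-Bt)$, then

$$w:=t-y+By-Bt\in Ty,\qquad\|w\|\le2r(t).\tag{2.4}$$

**Lemma 2.1.** The set $Z$ is closed and convex, and $Z\subset VI(C,A)$.

**Proof.** The set $Z$ is defined by continuous affine inequalities, so it is closed and convex. Let $z\in Z$. The contraction $y\mapsto P_C(z-By)$ of $C$ has a fixed point $y$, and $w=z-y$ belongs to $Ty$. By (2.3), $0\ge s\|w\|^2$. Hence $z=y$ and $0\in Tz$. $\square$

**Lemma 2.2.** Assume (1.2). Then $Z=VI(C,A)$. Moreover, if $t_n\in C$, $t_n\rightharpoonup t$ and $r(t_n)\to0$, then $t\in VI(C,A)$.

**Proof.** Taking $v'=0$ in (1.2) gives $VI(C,A)\subset Z$, and Lemma 2.1 gives equality. By (2.4) there are $y_n\rightharpoonup t$ and $v_n\in Ay_n+N_Cy_n$ with $v_n\to0$. Take $(y',v')=(y_n,v_n)$ in (1.2) and let $n\to\infty$. This gives $t\in Z$. $\square$

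## 3. Strong Convergence Theorem

We first describe the inner iteration. Given $t\in C$, put $y_0=u_1=t$, and for $j\ge1$ let

$$\begin{cases}
y_j=P_C(u_j-By_{j-1}),\\
w_j=u_j-y_j+By_j-By_{j-1},\\
u_{j+1}=u_j-\gamma w_j.
\end{cases}\tag{3.1}$$

Each step uses one projection and one new value of $A$. Since $w_j\in Ty_j$, inequality (2.3) shows that $Z$ is contained in

$$L_m=\Big\{z\in H:\sum_{j=1}^m\langle w_j,\;y_j+(1-s)w_j-z\rangle\ge0\Big\}.$$

Let $m(t)$ be the first $m\ge1$ such that

$$\operatorname{dist}(t,L_m)^2\ge\kappa(1+\gamma m)\,r(t)^2,\tag{3.2}$$

and put $L(t)=L_{m(t)}$. Lemma 3.1 below shows that $m(t)$ is finite when $Z\ne\emptyset$.

For the outer iteration, choose nonempty sets $I_n\subset\{1,\dots,N\}$ such that, for some $p$, any $p$ consecutive ones cover $\{1,\dots,N\}$. The cyclic order of (1.1) is one such choice. Let $x_0=x\in H$ and

$$\begin{cases}
t_n=P_Cx_n,\\
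\varepsilon_n=\max\{r(t_n),\ \max_{i\in I_n}\|t_n-S_it_n\|\},\\
C_n=K_n\cap\{z\in H:\langle x_n-t_n,z-t_n\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}x.
\end{cases}\tag{3.3}$$

The set $K_n$ and a counter $m_n$ are determined as follows.

- If $\varepsilon_n=r(t_n)$, put $K_n=L(t_n)$ and $m_n=m(t_n)$.
- Otherwise, choose $i\in I_n$ with $\|t_n-S_it_n\|=\varepsilon_n$, and put $K_n=\{z\in H:\|S_it_n-z\|\le\|t_n-z\|\}$ and $m_n=0$.

The sets $Q_n$ are given by one of two rules:

$$Q_n=\{z\in H:\langle x_n-z,x-x_n\rangle\ge0\},\tag{H}$$

$$Q_0=H,\qquad Q_{n+1}=C_n\cap Q_n.\tag{S}$$

**Theorem 3.1.** Let $A:C\to H$ be $k$-Lipschitz, let $S_1,\dots,S_N:C\to C$ be nonexpansive, and let $0\le\rho<1/k$. Assume that $\Omega\cap Z\neq\emptyset$, and put $R=\operatorname{dist}(x,\Omega\cap Z)$. Under either rule, the method (3.3) is well defined, and the following hold.

(i) Under rule (H), if $A+N_C$ is $\rho$-cohypomonotone, then $\{x_n\}$ and $\{t_n\}$ converge strongly to $P_\Omega x$.

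(ii) Under rule (S), $\{x_n\}$ and $\{t_n\}$ converge strongly to a point $q\in\Omega$ with $\|q-x\|\le R$. If $\Omega\subset Z$, then $q=P_\Omega x$.

(iii) Under either rule, let $I_n=\{1,\dots,N\}$ for all $n$, and let $\varepsilon>0$. The method finds a point $t_n$ with $\operatorname{res}(t_n)\le\varepsilon$ after at most

$$1+\frac{2}{\kappa^2}\cdot\frac{R^2}{(1-\rho k)\,\varepsilon^2}$$

evaluations of $A$, at most twice that number of projections onto $C$, and at most $1+R^2/(\kappa\varepsilon^2)$ evaluations of each $S_i$.

**Remark 3.1.** Under (1.2) we have $\Omega\cap Z=\Omega$. Thus the case $\rho=0$ of (i) covers every problem treated by Theorem 1.1. The inclusion $\Omega\subset Z$ in (ii) also holds for every pseudomonotone $A$, with $\rho=0$.

The set $L_m$ is a half-space or all of $H$, and it is stored as one vector and one scalar. Under rule (H), $x_{n+1}$ is the projection of $x$ onto an intersection of at most three half-spaces.

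**Remark 3.2.** The sets $C_n$ of (1.1) cannot serve in this generality. Let $C=H=\mathbb R^2$, $S_i=I$, and let $A$ be the rotation through an angle $\theta\in[3\pi/4,\pi)$. Then $k=1$, (1.2) holds with $\rho=-\cos\theta<1$, and $\Omega=\{0\}$. With $\mu_0=1$, $\alpha_0=0$ and $x\ne0$, scheme (1.1) gives

$$\|z_0\|=|1-\lambda_0e^{i\theta}+\lambda_0^2e^{2i\theta}|\,\|x\|>\|x\|.$$

So its first set $C_0$ already excludes the solution.

The proof of Theorem 3.1 rests on the following lemma.

**Lemma 3.1.** If $Z\ne\emptyset$, then for every $t\in C$ there is $m\ge1$ satisfying (3.2).

**Proof.** Translate so that $t=0$, and write $r=r(t)$ and $h_m=\operatorname{dist}(0,L_m)$. If $r=0$, take $m=1$. Otherwise suppose, for a contradiction, that

$$h_m^2<\kappa(1+\gamma m)r^2\qquad\text{for all }m\ge1.\tag{3.4}$$

We shall show that (3.4) keeps $u_m$ close to $0$ on average, whereas $r>0$ forces $u_m$ to move away.

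For $j\geq1$ put

$$e_j=By_j-By_{j-1},\qquad b_j=y_j+w_j=u_j+e_j,\qquad n_j=w_j-By_j\in N_Cy_j.$$

We use the abbreviations

$$U_m=\|u_{m+1}\|,\qquad G_m=\gamma\|w_m\|^2,\qquad Y_m=s\sum_{j=1}^mG_j,\qquad E_m=\sum_{j=1}^m\|e_j\|^2,$$

$$V_m=\sum_{j=2}^m\|n_j-n_{j-1}\|^2,\qquad X_m=\sum_{j=1}^m\big(2\gamma\langle w_j,e_j\rangle+\gamma^2\|w_j\|^2\big).$$

Note that $U_0=0$ and $\gamma^2\sum_{j\le m}\|w_j\|^2=\kappa Y_m$. For every $z\in H$,

$$2\gamma\langle w_j,u_j-z\rangle=\|u_j-z\|^2-\|u_{j+1}-z\|^2+\gamma^2\|w_j\|^2.$$

Summing gives the identity

$$2\gamma\sum_{j=1}^m\langle w_j,b_j-z\rangle=2\langle u_{m+1},z\rangle-U_m^2+X_m.\tag{3.5}$$

**Step 1.** For all $m\ge1$,

$$\|e_{m+1}\|^2+2sE_m+V_m\le r^2+X_m,\tag{3.6}$$

$$X_m\le2G_m+Y_m+4\kappa r^2.\tag{3.7}$$

Since $y_j+n_j=u_j-By_{j-1}$, we have

$$(y_{j+1}-y_j)+(n_{j+1}-n_j)=-(e_j+\gamma w_j).$$

The two differences on the left have a nonnegative inner product. Also $(1+2s)(1-s)^2\le1$, so $(1+2s)\|e_{j+1}\|^2\le\|y_{j+1}-y_j\|^2$ for $j\ge0$. Consequently, for $j\ge1$,

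$$(1+2s)\|e_{j+1}\|^2+\|n_{j+1}-n_j\|^2\le\|e_j\|^2+2\gamma\langle w_j,e_j\rangle+\gamma^2\|w_j\|^2.$$

Sum over $1\le j\le m$ and add $(1+2s)\|e_1\|^2\le\|y_1-y_0\|^2=r^2$. This proves (3.6).

For $j\ge2$ we have $w_j-e_j=w_{j-1}+(n_j-n_{j-1})$. Hence

$$\begin{aligned}2\langle w_j,e_j\rangle&=\|w_j\|^2+\|e_j\|^2-\|w_j-e_j\|^2\\&\le\|w_j\|^2-\|w_{j-1}\|^2+\|e_j\|^2+2\|w_{j-1}\|\,\|n_j-n_{j-1}\|.\end{aligned}$$

For $j=1$ we use $2\langle w_1,e_1\rangle\le\|w_1\|^2+\|e_1\|^2$. Summation, the Cauchy–Schwarz inequality and (3.6) give

$$\begin{aligned}X_m&\le G_m+\kappa sE_m+2\sqrt{\kappa Y_mV_m}+\kappa Y_m\\&\le G_m+\kappa sE_m+2\kappa V_m+(\tfrac12+\kappa)Y_m\\&\le G_m+2\kappa(r^2+X_m)+(\tfrac12+\kappa)Y_m.\end{aligned}$$

Since $\kappa\le1/6$, (3.7) follows.

**Step 2.** For all $m\ge1$,

$$\tfrac12U_m^2+Y_m\le2G_m+4\kappa r^2+2h_m^2,\tag{3.8}$$

and the sequence $\{Y_m\}$ is bounded.

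For $z\in L_m$, the left side of (3.5) is at least $2Y_m$. Choosing $z=P_{L_m}0$ gives

$$U_m^2+2Y_m\le X_m+2U_mh_m\le X_m+\tfrac12U_m^2+2h_m^2.$$

Together with (3.7), this is (3.8).

Now fix $z\in Z$. Then $h_m\le\|z\|$, and $0\in Tz$ by Lemma 2.1. By (2.2), $\langle b_j-z,b_j-w_j-z\rangle\ge0$. With (2.3) this yields

$$s\|w_j\|^2\le\langle w_j,b_j-z\rangle\le\|b_j-z\|^2.$$

Therefore

$$G_{m+1}\le3\kappa\big(U_m^2+\|e_{m+1}\|^2+\|z\|^2\big).$$

By (3.6), (3.7) and (3.8),

$$U_m^2+\|e_{m+1}\|^2\le U_m^2+Y_m+2G_m+(1+4\kappa)r^2\le6G_m+(1+12\kappa)r^2+4\|z\|^2.$$

Thus $G_{m+1}\le18\kappa G_m+c$, with $c$ independent of $m$. As $18\kappa<1$, the sequence $\{G_m\}$ is bounded. By (3.8), so is $\{Y_m\}$.

**Step 3.** Let $M=\lfloor8/\gamma\rfloor$ and $\sigma=\gamma\sum_{m=1}^MU_m^2$. Then $\sigma\le865\kappa r^2$.

From (3.4) and (3.8),

$$\tfrac12U_m^2+Y_m\le2G_m+6\kappa(1+\gamma m)r^2.\tag{3.9}$$

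Put $\Delta_m=Y_m-6\kappa(1+2\kappa+\gamma m)r^2$. For $m\ge2$, inequality (3.9) gives

$$\Delta_m-\Delta_{m-1}=sG_m-6\kappa^2sr^2\ge\tfrac s2\Delta_m,$$

that is, $\Delta_m\ge\Delta_{m-1}/(1-s/2)$. If some $\Delta_m$ were positive, the sequence $\{\Delta_m\}$ would tend to $+\infty$. This is impossible, because $\Delta_m\le Y_m$ and $\{Y_m\}$ is bounded. Hence $\Delta_M\le0$, and so $Y_M\le60\kappa r^2$.

Multiply (3.9) by $2\gamma$ and sum over $m\le M$. Since $\gamma M\le8$, we get

$$\sigma\le4\kappa Y_M+12\kappa\cdot8\cdot9\,r^2\le(240\kappa^2+864\kappa)r^2\le865\kappa r^2.$$

**Step 4.** We have $\sigma\ge r^2/27$.

Let $\hat y$ be the fixed point of the contraction $y\mapsto P_C(-\frac12By)$ of $C$, and put $d=-\hat y$. Then $2d\in T\hat y$, so $\hat y=P_C(d-B\hat y)$. Hence

$$r=\|P_C(-B0)\|\le\|\hat y\|+\|d-B\hat y+B0\|\le3\|d\|.$$

Apply (2.2) to the pairs $(y_j,w_j)$ and $(-d,2d)$. We get $\langle b_j-d,b_j-w_j+d\rangle\ge0$, and so

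$$\langle w_j,b_j-d\rangle\le\|b_j\|^2-\|d\|^2\le2U_{j-1}^2+2\|e_j\|^2-\|d\|^2.$$

Insert this into (3.5) with $z=d$. For $m\le M$ we obtain

$$2\gamma m\|d\|^2\le4\sigma+(4\gamma E_m-X_m)+U_m^2+2U_m\|d\|.$$

By (3.6), $4\gamma E_m\le2sE_m\le r^2+X_m$. It follows that

$$(2\gamma m-1)\|d\|^2\le4\sigma+r^2+2U_m^2.$$

The interval $[6/\gamma,8/\gamma]$ contains at least $1/\gamma$ integers, so one of them satisfies $U_m^2\le\sigma$. For this $m$ we get $\frac{11}{9}r^2\le r^2+6\sigma$, which is the assertion.

Since $865/25000<1/27$, Steps 3 and 4 contradict each other. $\square$

**Proof of Theorem 3.1.** Put $\Omega_0=\Omega\cap Z$. By Lemma 2.1, $\Omega_0=Z\cap\bigcap_iF(S_i)$, which is closed and convex.

**Step 1.** The method is well defined, $\Omega_0\subset C_n\cap Q_n$, and $x_n=P_{Q_n}x$.

Suppose that $x_n$ is defined, $x_n=P_{Q_n}x$ and $\Omega_0\subset Q_n$. This holds for $n=0$, since $Q_0=H$ under both rules. By Lemma 3.1, the set $K_n$ is defined. It contains $\Omega_0$, either because $Z\subset L(t_n)$ or because $S_i$ is nonexpansive. The other set in the definition of $C_n$ contains $C$.

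Hence $C_n\cap Q_n$ is a closed convex set containing $\Omega_0$, and $x_{n+1}$ is defined. Under either rule, $C_n\cap Q_n\subset Q_{n+1}$ and $x_{n+1}=P_{Q_{n+1}}x$. This completes the induction. In particular,

$$\|x_n-x\|\le R\qquad(n\ge0).\tag{3.10}$$

**Step 2.** We have

$$\sum_{n\ge0}\Big(\|x_n-t_n\|^2+\kappa(1+\gamma m_n)\varepsilon_n^2\Big)\le\sum_{n\ge0}\|x_{n+1}-x_n\|^2\le R^2.\tag{3.11}$$

Since $x_{n+1}\in Q_n$, inequality (2.1) gives

$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x\|^2-\|x_n-x\|^2.$$

With (3.10), this proves the second inequality. Since $x_{n+1}\in C_n$,

$$\|x_{n+1}-x_n\|^2\ge\|x_n-t_n\|^2+\|x_{n+1}-t_n\|^2\ge\|x_n-t_n\|^2+\operatorname{dist}(t_n,K_n)^2.$$

If $K_n=L(t_n)$, the last term is at least $\kappa(1+\gamma m_n)\varepsilon_n^2$ by (3.2). Otherwise it equals $\varepsilon_n^2/4$, and $m_n=0$. This proves the first inequality.

**Step 3.** We have $x_n-t_n\to0$ and $\operatorname{res}(t_n)\to0$.

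By (3.11), $x_n-t_n\to0$, $\varepsilon_n\to0$ and $t_{n+1}-t_n\to0$. In particular $r(t_n)\to0$. Given $i$ and $n$, choose $n'\in[n,n+p-1]$ with $i\in I_{n'}$. Then

$$\|t_n-S_it_n\|\le\varepsilon_{n'}+2\|t_n-t_{n'}\|\to0.$$

**Step 4.** Assertion (i) holds.

Here $\Omega=\Omega_0$ by Lemma 2.2. Let $q=P_\Omega x$, so that $\|q-x\|=R$. The sequence $\{x_n\}$ is bounded. By Step 3, Lemma 2.2 and the demiclosedness principle, each of its weak cluster points lies in $\Omega$. By (3.10), each lies within distance $R$ of $x$, and therefore equals $q$. Thus $x_n\rightharpoonup q$, and

$$\|x_n-q\|^2\le2R^2-2\langle x_n-x,q-x\rangle\to0.$$

By Step 3, also $t_n\to q$.

**Step 5.** Assertion (ii) holds.

Under (S), $x_l\in Q_n$ for $l\ge n$. By (2.1),

$$\|x_l-x_n\|^2\le\|x_l-x\|^2-\|x_n-x\|^2.$$

The numbers $\|x_n-x\|$ are nondecreasing and bounded by $R$. So $x_n$ converges to some $q$ with $\|q-x\|\le R$. By Step 3, $t_n\to q$, $q\in C$ and $\operatorname{res}(q)=0$. If $\Omega\subset Z$, then $\Omega=\Omega_0$, and the bound $\|q-x\|\le R$ forces $q=P_\Omega x$.

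**Step 6.** Assertion (iii) holds.

Now $\varepsilon_n=\operatorname{res}(t_n)$. Let $n_*$ be the first index with $\varepsilon_{n_*}\le\varepsilon$. By (3.11),

$$n_*\le\frac{R^2}{\kappa\varepsilon^2},\qquad\sum_{n<n_*}(1+m_n)\le\frac{R^2}{\kappa\gamma\varepsilon^2}=\frac{2R^2}{\kappa^2\delta\varepsilon^2}.$$

Outer step $n$ uses $1+m_n$ values of $A$, at most $2+m_n$ projections onto $C$, and one value of each $S_i$. Computing $\varepsilon_{n_*}$ takes one more value of $A$, two projections, and one more value of each $S_i$. $\square$

## 4. Optimality

A *deterministic method* chooses each point at which $A$ is evaluated, and its output, as an arbitrary function of the values of $A$ obtained so far. All other data are known to it, and all other computation is free.

For a cohypomonotone variational inequality alone, the number of evaluations needed is of order at most $1/\varepsilon$, up to logarithms, when $\delta$ is fixed [1, Corollary 2.2]. The next theorem shows that one linear fixed point constraint raises this number to the one in Theorem 3.1(iii). The proof uses the resisting-oracle technique of Nemirovsky [19], an estimate of Bernstein–Walsh type, and a Hardy space dilation in the manner of Sz.-Nagy and Foias [16].

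**Theorem 4.1.** Let $C=H=H'\oplus H''$ be an orthogonal sum of two infinite-dimensional Hilbert spaces. Let $N=1$, $S_1=P_{H'}$ and $x=0$. Let $k,R>0$, $0\le\rho<1/k$ and $0<\varepsilon\le R/22$. Consider a deterministic method that makes at most

$$\frac{R^2}{450\,(1-\rho k)\,\varepsilon^2}$$

evaluations of $A$. Then there is an affine, $k$-Lipschitz, $\rho$-cohypomonotone mapping $A:H\to H$ such that $\Omega$ contains a point of norm $R$ and the output $y$ of the method has $\operatorname{res}(y)>\varepsilon$.

**Proof.** By scaling we may take $k=R=1$, so that $\delta=1-\rho$. Define $D$ and $a\in(0,1)$ by

$$D=\frac1{225\,\varepsilon^2}\ge2,\qquad1-a^2=\frac{1-\rho^2}{4D(D-\rho)}.$$

The number $n$ of evaluations satisfies $n\le D/(2\delta)$. Let $\mathbb T$ be the unit circle with normalized arc length.

**Step 1.** *A rational function.* Put

$$\zeta(\xi)=\frac{\xi-a}{\xi(1-a\xi)},\qquad\psi=D-\rho+D\zeta,\qquad\varphi=\frac1\psi.$$

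For $\xi\in\mathbb T$ we have $\zeta=(1-a\bar\xi)/(1-a\xi)$. Hence $|\zeta|=1$ and

$$|1-\zeta|=\frac{2a|\operatorname{Im}\xi|}{|\bar\xi-a|}\le2a.$$

Thus $1+\operatorname{Re}\zeta\ge2(1-a^2)$. It follows that on $\mathbb T$

$$\operatorname{Re}\psi+\rho=D(1+\operatorname{Re}\zeta)\ge0,\qquad|\psi|^2=\rho^2+2(D-\rho)(\operatorname{Re}\psi+\rho)\ge1.\tag{4.1}$$

We claim that every polynomial $\pi$ of degree at most $n$ with $\pi(0)=1$ satisfies

$$\|\pi(\varphi)\|_{L^2(\mathbb T)}\ge\tfrac12.\tag{4.2}$$

Write $\varphi(\xi)=\xi(1-a\xi)/g(\xi)$, where

$$g(\xi)=-a(D-\rho)\xi^2+(2D-\rho)\xi-aD.$$

Since $g(0)<0<g(1)$ and the leading coefficient is negative, $g$ has one root $\beta\in(0,1)$ and one root greater than $1$. Its discriminant is $\rho^2+4(1-a^2)D(D-\rho)=1$. Therefore

$$\beta=\frac{2D-\rho-1}{2a(D-\rho)}\ge1-\frac{\delta}{2(D-\rho)}\ge1-\frac\delta D.$$

The function

$$\Big(\frac{\xi-\beta}{1-\beta\xi}\Big)^n\pi(\varphi(\xi))$$

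extends analytically to a neighborhood of the closed unit disc. Its modulus is $|\pi(\varphi)|$ on $\mathbb T$ and $\beta^n$ at $0$. The mean value property gives $\|\pi(\varphi)\|_{L^2(\mathbb T)}\ge\beta^n\ge1-n\delta/D\ge\frac12$.

**Step 2.** *A linear operator.* For $\xi\in\mathbb T$, let $\tau(\xi)=\operatorname{Re}\psi(\xi)-1$ if $\operatorname{Re}\psi(\xi)\ge2$, and let $\tau(\xi)=0$ otherwise. Put

$$\Psi(\xi,\omega)=\psi(\xi)+\tau(\xi)\frac{2\omega}{1-\omega}\qquad(|\omega|\le1,\ \omega\ne1).$$

If $\tau(\xi)>0$, then $\operatorname{Re}\Psi\ge1$, with equality when $|\omega|=1$. Together with (4.1), this shows that for every $\xi\in\mathbb T$ the function $1/\Psi(\xi,\cdot)$ is analytic in the open disc, and

$$|\Psi|\ge1,\qquad\operatorname{Re}\Psi\ge-\rho.$$

Let $\mathcal E$ consist of those $f\in L^2(\mathbb T^2;\mathbb C)$ for which $f(\xi,\cdot)$ belongs to the Hardy space for almost every $\xi$. We regard $\mathcal E$ as a real Hilbert space with inner product $\operatorname{Re}\int f\bar g$. Define $\Lambda:\mathcal E\to\mathcal E$ by $\Lambda f=f/\Psi$. Since $\operatorname{Re}(1/\Psi)=\operatorname{Re}\Psi/|\Psi|^2$,

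$$\|\Lambda f\|\le\|f\|,\qquad\langle\Lambda f,f\rangle\ge-\rho\|\Lambda f\|^2.\tag{4.3}$$

Let $\mathcal L\subset\mathcal E$ be the subspace of functions independent of $\omega$. The orthogonal projection $P$ onto $\mathcal L$ is evaluation at $\omega=0$. Hence

$$P\Lambda f=\varphi\,Pf\qquad(f\in\mathcal E).\tag{4.4}$$

We also have

$$\|\Lambda f\|^2\ge\frac{\|f\|^2}{6D}\qquad(f\in\mathcal L).\tag{4.5}$$

To prove this, fix $\xi$. If $\operatorname{Re}\psi<2$, then (4.1) gives $|\Psi|^2=|\psi|^2\le6D$. If $\operatorname{Re}\psi\ge2$, then (4.1) gives $|\psi|^2\le3D\operatorname{Re}\psi$. In this case $\operatorname{Re}\Psi=1$ almost everywhere on the circle, so

$$\int_{\mathbb T}\frac{d\omega}{|\Psi|^2}=\int_{\mathbb T}\operatorname{Re}\frac1\Psi\,d\omega=\operatorname{Re}\frac1\psi\ge\frac1{3D}.$$

Multiplying by $|f(\xi)|^2$ and integrating in $\xi$ proves (4.5).

**Step 3.** *Answering the queries.* Let $\mathbf 1\in\mathcal L$ be the constant function, and put $\Phi(f)=\Lambda(f-\mathbf 1)$. Define increasing finite-dimensional real subspaces $\mathcal L_j\subset\mathcal L$ and $\mathcal M_j\subset\mathcal L^\perp$ by $\mathcal L_0=\mathcal M_0=\{0\}$ and

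$$\mathcal L_j=\operatorname{span}\{\varphi,\dots,\varphi^j\},\qquad\mathcal M_{j+1}=\mathcal M_j+(I-P)\Lambda(\mathbb R\mathbf 1+\mathcal L_j+\mathcal M_j).$$

Put $\mathcal E_j=\mathcal L_j\oplus\mathcal M_j$. By (4.4), $\Phi(\mathcal E_j)\subset\mathcal E_{j+1}$.

While the method runs, we construct a linear isometry $J:\mathcal E\to H$ with $J\mathcal L\subset H'$ and $J\mathcal L^\perp\subset H''$. Denote the queries by $q_0,\dots,q_{n-1}$ and the output by $q_n$. When $q_j$ is announced, $J$ has been defined on $\mathcal E_j$. Put $f_j=(J|_{\mathcal E_j})^*q_j\in\mathcal E_j$.

- If $j<n$, extend $J$ to $\mathcal E_{j+1}$ so that $J(\mathcal E_{j+1}\ominus\mathcal E_j)$ is orthogonal to $q_0,\dots,q_j$. Return the answer $J\Phi(f_j)$.
- If $j=n$, extend $J$ to $\mathcal E$ so that $J(\mathcal E\ominus\mathcal E_n)$ is orthogonal to $q_0,\dots,q_n$.

These extensions can be made separately in $H'$ and $H''$, since both are infinite-dimensional and $\mathcal E$ is separable.

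At the end, $J^*q_j=f_j$ for every $j$. So all the answers were values of the affine mapping

$$Ay=J\Lambda(J^*y-\mathbf 1).$$

By (4.3), $A$ is $1$-Lipschitz and $\rho$-cohypomonotone. The unit vector $J\mathbf 1$ lies in $H'$ and is a zero of $A$, so it belongs to $\Omega$.

**Step 4.** *The residual of the output.* Let $y=q_n$ and $f=J^*y\in\mathcal E_n$. Then $\mathbf 1-Pf=\pi(\varphi)$ for a polynomial $\pi$ as in (4.2). By (4.2), (4.5) and (4.3),

$$\frac1{2\sqrt{6D}}\le\|\Lambda(Pf-\mathbf 1)\|\le\|\Lambda(f-\mathbf 1)\|+\|f-Pf\|\le\|Ay\|+\|y-S_1y\|.$$

The last inequality uses $f-Pf=J^*(y-S_1y)$. Since $r(y)=\lambda\|Ay\|\ge\frac12\|Ay\|$, the right side is at most $3\operatorname{res}(y)$. Hence

$$\operatorname{res}(y)\ge\frac1{6\sqrt{6D}}>\frac1{15\sqrt D}=\varepsilon.\qquad\square$$

The condition $\rho k<1$ in Theorem 3.1 cannot be replaced by $\rho k\le1$, whatever deterministic method is used.

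**Theorem 4.2.** Let $C=H$, $S_i=I$ and $\rho=k=1$.

(i) On $H=\ell^2\oplus\ell^2$ there is a $1$-Lipschitz, $1$-cohypomonotone mapping $A$ for which $\Omega$ is nonempty but has no point nearest to $0$.

(ii) Let $H$ be nonseparable. For every deterministic method there is an affine, $1$-Lipschitz, $1$-cohypomonotone mapping $A$ with a unique zero, such that this zero is not a weak cluster point of the iterates.

**Proof.** (i) Let $\{e_j\}$ be the standard basis of $\ell^2$. The set $K=\{(1+1/j)e_j:j\ge1\}$ is closed. Define

$$A(u,h)=\big(0,(\operatorname{dist}(u,K),h_1,h_2,\dots)\big).$$

This mapping is $1$-Lipschitz. For $y=(u,h)$ and $y'=(u',h')$,

$$\langle Ay-Ay',y-y'\rangle\ge-\|Ay-Ay'\|\,\|h-h'\|\ge-\|Ay-Ay'\|^2.$$

Its zero set is $K\times\{0\}$, which has no element of least norm.

(ii) Treat the iterates as queries too, and denote the queries by $q_0,q_1,\dots$. Fix a unit vector $v$. When $q_j$ is announced, extend a linear isometry $U$, with values in $v^\perp$, to $\operatorname{span}\{q_0,\dots,q_j\}$. Return the answer $Uq_j-v$.

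The closed span of all queries is separable. Choose a unit vector $z$ orthogonal to it and set $Uz=v$. Then $U$ extends to a linear isometry of $H$, because the orthogonal complement of any separable subspace has the same Hilbert dimension as $H$.

The mapping $Ay=U(y-z)$ agrees with all the answers. It preserves distances, so it is $1$-Lipschitz and $1$-cohypomonotone. Its only zero is $z$, and $\langle q_j,z\rangle=0$ for all $j$. $\square$

## 5. Applications

Our first consequence concerns the variational inequality alone. It uses the accuracy criterion of Theorem 1.2.

**Theorem 5.1.** Let $A:C\to H$ be $k$-Lipschitz, let $0\le\rho<1/k$, and assume that $Z\ne\emptyset$. Run (3.3) with $N=1$ and $S_1=I$, under either rule. For every $\varepsilon>0$, the method produces $y\in C$ with $\operatorname{dist}(0,Ay+N_Cy)\le\varepsilon$ after at most

$$1+\frac{32}{\kappa^2}\cdot\frac{k^2\operatorname{dist}(x,Z)^2}{(1-\rho k)\,\varepsilon^2}$$

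evaluations of $A$. Under rule (S), $\{x_n\}$ converges strongly to a point of $VI(C,A)$.

**Proof.** By Lemma 2.1, $\Omega\cap Z=Z$. Apply Theorem 3.1(iii) with accuracy $\varepsilon/(4k)$, and take $y=P_C(t_n-\lambda At_n)$. By (2.4) and $\lambda\ge1/(2k)$,

$$\operatorname{dist}(0,Ay+N_Cy)\le2r(t_n)/\lambda\le\varepsilon.$$

The last assertion is Theorem 3.1(ii). $\square$

In [6, Theorem 4.5], the nonexpansive family is joined by one Lipschitz pseudocontraction. On the whole space we can admit a larger class, in which pseudocontractions correspond to $\theta=1$.

**Theorem 5.2.** Let $W:H\to H$ be such that $I-W$ is $k$-Lipschitz. Suppose that for some $\theta\in[1,1+2/k)$,

$$\|Wu-Wv\|^2\le\|u-v\|^2+\theta\|(I-W)u-(I-W)v\|^2\qquad(u,v\in H).$$

Let $S_1,\dots,S_N:H\to H$ be nonexpansive, and assume that $F=F(W)\cap\bigcap_iF(S_i)$ is nonempty. Then the method (3.3), with $C=H$, $A=I-W$, $\rho=(\theta-1)/2$ and either rule, converges strongly to $P_Fx$.

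**Proof.** Substituting $W=I-A$ and expanding the left side turns the assumed inequality into

$$\langle Au-Av,u-v\rangle\ge-\rho\|Au-Av\|^2.$$

Moreover, $\rho k<1$ and $VI(H,A)=F(W)$. The conclusion follows from Lemma 2.2 and Theorem 3.1(i), (ii). $\square$

## References

[1] A. ALACAOGLU, D. KIM, AND S. J. WRIGHT, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, arXiv:2402.05071, 2024.

[2] H. H. BAUSCHKE AND P. L. COMBETTES, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res., 26 (2001), pp. 248-264.

[3] H. H. BAUSCHKE, W. M. MOURSI, AND X. WANG, Generalized monotone operators and their averaged resolvents, Math. Program., 189 (2021), pp. 55-74.

[4] A. BÖHM, Solving nonconvex-nonconcave min-max problems exhibiting weak Minty solutions, Trans. Mach. Learn. Res., 2023.

[5] Y. CAI AND W. ZHENG, Accelerated single-call methods for constrained min-max optimization, in Proc. ICLR, 2023.

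[6] L.-C. CENG, B. T. KIEN, AND N. C. WONG, Convergence analysis of a hybrid relaxed-extragradient method for monotone variational inequalities and fixed point problems.

[7] Y. CENSOR, A. GIBALI, AND S. REICH, Strong convergence of subgradient extragradient methods for the variational inequality problem in Hilbert space, Optim. Methods Softw., 26 (2011), pp. 827-845.

[8] P. L. COMBETTES AND T. PENNANEN, Proximal methods for cohypomonotone operators, SIAM J. Control Optim., 43 (2004), pp. 731-742.

[9] J. DIAKONIKOLAS, C. DASKALAKIS, AND M. I. JORDAN, Efficient methods for structured nonconvex-nonconcave min-max optimization, in Proc. AISTATS, 2021.

[10] K. GOEBEL AND W. A. KIRK, Topics in Metric Fixed Point Theory, Cambridge University Press, Cambridge, 1990.

[11] Y. HAUGAZEAU, Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes, Thèse, Université de Paris, 1968.

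[12] U. KOHLENBACH, On the proximal point algorithm and its Halpern-type variant for generalized monotone operators in Hilbert space, Optim. Lett., 16 (2022), pp. 611-621.

[13] G. M. KORPELEVICH, The extragradient method for finding saddle points and other problems, Matecon, 12 (1976), pp. 747-756.

[14] YU. V. MALITSKY AND V. V. SEMENOV, A hybrid method without extrapolation step for solving variational inequality problems, J. Global Optim., 61 (2015), pp. 193-202.

[15] Y. MALITSKY AND M. K. TAM, A forward-backward splitting method for monotone inclusions without cocoercivity, SIAM J. Optim., 30 (2020), pp. 1451-1472.

[16] B. SZ.-NAGY AND C. FOIAS, Harmonic Analysis of Operators on Hilbert Space, North-Holland, Amsterdam, 1970.

[17] N. NADEZHKINA AND W. TAKAHASHI, Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings, SIAM J. Optim., 16 (2006), pp. 1230-1241.

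[18] K. NAKAJO AND W. TAKAHASHI, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, J. Math. Anal. Appl., 279 (2003), pp. 372-379.

[19] A. S. NEMIROVSKY, Information-based complexity of linear operator equations, J. Complexity, 8 (1992), pp. 153-175.

[20] T. PETHICK, P. LATAFAT, P. PATRINOS, O. FERCOQ, AND V. CEVHER, Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems, in Proc. ICLR, 2022.

[21] T. PETHICK, I. MAVROTHALASSITIS, AND V. CEVHER, Efficient interpolation between extragradient and proximal methods for weak MVIs, in Proc. ICLR, 2025.

[22] L. D. POPOV, A modification of the Arrow-Hurwicz method for search of saddle points, Math. Notes, 28 (1980), pp. 845-848.

[23] M. V. SOLODOV AND B. F. SVAITER, Forcing strong convergence of proximal point iterations in a Hilbert space, Math. Program., 87 (2000), pp. 189-202.

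[24] W. TAKAHASHI, Y. TAKEUCHI, AND R. KUBOTA, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl., 341 (2008), pp. 276-286.

[25] Exploring theoretical limits and discovering algorithms by optimizing mathematical proofs, preprint, arXiv:2612.33860, 2026.
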